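# On the Time Complexity of User-Level Timing Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much running time it costs to protect user-level differential privacy (DP) against timing attacks. Ghazi and Ratliff showed that useful joint output/timing privacy (JOT-DP) is impossible when contributions are unrestricted. They also showed that approximate JOT-DP becomes possible on γ-balanced datasets, where no user owns more than a γ fraction of the records. That result gives no runtime bound and does not cover pure privacy.

We show that the cost is exponential in the number of bits released, and we find the exact exponent. Let $a=\frac1\varepsilon\ln\frac1{1-\gamma}$. For programs with $d$-bit outputs, the optimal overhead of $(\varepsilon,\delta)$-JOT-DP is
$$\min\{2^d,1/\delta\}^{\,a\pm o(1)}.$$
The lower bound is unconditional. It applies to every task whose answer is sufficiently hard to guess, even on inputs where each user has one record. In particular, when $\delta$ is negligible, a polynomial-time program can release only $O(\log n)$ bits about a dataset of $n$ records. The upper bound is a black-box compiler that also achieves pure JOT-DP. We further show that counting users to within a constant takes time $n^{1+a\pm o(1)}$ when $\delta\le 1/n$. Finally, among all contribution caps that grow with the dataset, we characterize those under which pure timing privacy preserves polynomial time.

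## 1 Introduction

Differential privacy [DMNS06] limits what a released answer reveals about one person. An analyst who waits for the answer also learns how long it took to compute, and this is enough to break real implementations [HPN11, RBM25]. The following definition accounts for both observations.

**Definition 1.1** (Joint Output/Timing Privacy [BDDNT23, RV24])**.** Let $Z_P(x,\mathtt{env})$ be the pair consisting of the output and the runtime of a program $P$ on dataset $x$ in execution environment $\mathtt{env}$. We call $P$ *$(\varepsilon,\delta)$-JOT-DP* on a domain if
$$\Pr[Z_P(x,\mathtt{env})\in S]\le e^\varepsilon\Pr[Z_P(x',\mathtt{env}')\in S]+\delta$$
for all adjacent $x,x'$ in the domain, all compatible environments, and all sets $S$. The guarantee is *pure* when $\delta=0$.

When adjacent datasets differ in one record, there are efficient general ways to meet this definition [RV24, RV25]. Ghazi and Ratliff [GR26] began the study of *user-level* adjacency, where datasets differ in all the records of one user. They gave an efficient compiler when each user has a constant number of records, and an impossibility theorem when contributions are unrestricted.

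A fixed cap is often unrealistic, since the largest contribution tends to grow with the dataset. Ghazi and Ratliff therefore introduced *γ-balanced* datasets and proved that approximate JOT-DP is achievable on them. This is their only positive result that needs neither a fixed cap nor unobservable preprocessing. It establishes feasibility, but it does not say whether the resulting programs can be efficient. We settle that question.

Throughout, we write
$$\kappa:=\frac1{1-\gamma},\qquad a:=\frac{\ln\kappa}{\varepsilon}.$$

### 1.1 Motivating Examples

**Detecting Popular Items.** Each user votes for one of $d$ items or abstains. We want a list that includes every item with at least $\tau=O(\log d)$ votes and no item with zero votes. A noisy histogram solves this with pure DP in nearly linear time. Balanced datasets appear to add little difficulty, because one user changes the input length by at most the constant factor $\kappa$. Nevertheless, every pure JOT-DP solution needs time $n\cdot 2^{(a-o(1))d}$.

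**Counting Users.** The number of distinct users is a running example in [GR26]. It has sensitivity one and can be computed by sorting. Its value has only $\log n$ bits, but we show that these bits already force a polynomial slowdown. For $\gamma=\varepsilon=1/2$ and pure privacy, the optimal runtime is $n^{1+2\ln 2\pm o(1)}\approx n^{2.39}$.

### 1.2 Contributions

| Domain | Task | Main result | Reference |
|---|---|---|---|
| γ-balanced | Any task with guessing probability at most $1/K$ | Time at least $n\min\{K,1/\delta\}^{a-o(1)}$ | Corollary 3.4 |
| γ-balanced | Any DP program with $K$ possible outputs | Padding to length $n\min\{K,1/\delta\}^{a+o(1)}$ suffices | Theorem 4.1 |
| γ-balanced | Counting users to within $\alpha$ | Time $n^{1\pm o(1)}\min\{n/\alpha,1/\delta\}^{a}$ | Theorem 5.3 |
| Any cap $B(n)$ | All efficient pure DP programs | Exact criterion for polynomial time | Theorem 6.1 |

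Table 1: Summary of results. The formal statements give the parameter ranges.

Our first result is a lower bound that needs no structure from the task.

**Theorem 1.2** (Informal Restatement of Corollary 3.4)**.** Consider any task on γ-balanced datasets of length $n$ that cannot be solved with probability above $1/K$ without looking at the data. If $W=\min\{K,1/\delta\}$ is superpolynomial in $n$, then every $(\varepsilon,\delta)$-JOT-DP program for it takes time at least $n\cdot W^{a-o(1)}$.

The proof buries the dataset under $k$ new users of geometrically increasing sizes. This multiplies its length by $\kappa^k$. Privacy forces the program to give the same fast, correct answer on the buried dataset with probability about $e^{-\varepsilon k}$. A fast run finds few of the original records, but those few might determine the answer. We use privacy a second time to show that they cannot help much. Hence $e^{-\varepsilon k}$ can be little more than $1/K+\delta$, unless the runtime is close to $\kappa^k n$.

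Our second result shows that the exponent is exactly right.

**Theorem 1.3** (Informal Restatement of Theorem 4.1)**.** Let $\varepsilon'>\varepsilon$. Every $\varepsilon$-DP program with $K$ possible outputs can be made $(\varepsilon',\delta)$-JOT-DP on γ-balanced datasets, for any $\delta\ge0$, with an arbitrarily small change to its output distribution. Apart from a sort, its runtime is that of the original program on $O(n\min\{K,1/\delta\}^{a})$ records.

For comparison, unwinding the proof of [GR26, Theorem 4.8] gives a padding factor of at least $(1/\delta)^{\ln\kappa/(\varepsilon'-\varepsilon)}$. That exponent diverges as $\varepsilon'\to\varepsilon$, because the budget is split between the output and the length. Our compiler uses the same budget for both. It arranges that each user has a substantial effect either on the data given to the program or on whether the program is run, but never on both.

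Theorem 1.2 says nothing about short answers. A separate argument handles the count of users.

**Theorem 1.4** (Informal Restatement of Theorem 5.3)**.** For $\delta\le1/n$, counting the users of a γ-balanced dataset to within a sufficiently large constant has $(\varepsilon,\delta)$-JOT-DP time complexity $n^{1+a\pm o(1)}$.

We prove both the general lower bound and the compiler for an arbitrary cap $B(n)$ on one user's contribution to a dataset of length $n$. This identifies the assumptions under which timing privacy is efficient.

**Theorem 1.5** (Informal Restatement of Theorem 6.1)**.** Every polynomial-time pure DP program has a polynomial-time pure JOT-DP version under the cap $B$ if and only if adding $j$ users to $j$ records can produce only $\mathrm{poly}(j)$ records. This holds for $B(n)\le n^{\theta}$ with $\theta<1$, and fails for $B(n)=n^{1-o(1)}$.

Several ingredients come from earlier work. Hiding a dataset inside one heavy user is the idea behind [GR26, Theorem 4.1]. Transferring a fast execution to a longer input also underlies the error lower bounds of [BDDNT23, RV25]. Our use of group privacy follows packing arguments [HT10], and our measure of unpredictability is a form of the representation dimension of [BNS13]. The length estimator adapts the sequential coin flipping of [RV25]. Mixing with the uniform distribution to obtain pure privacy appears in [BV19], and matching moments to hide the number of distinct elements is due to [RRSS09].

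Other unconditional resource bounds for DP concern sublinear time [BFGM24] and streaming space [ELM26]. Superpolynomial time bounds for output-only privacy, such as [Ull13], rest on cryptographic assumptions. Ours needs none, because it counts the records read on a different and much longer input.

Section 2 fixes the model. Sections 3 and 4 prove the lower bound and give the compiler. Section 5 derives tight bounds on balanced datasets, Section 6 treats general caps, and Section 7 discusses the consequences.

## 2 Preliminaries

### 2.1 Computational Model

We use the randomized RAM of [RV24, GR26]. Arithmetic, memory access, branching, and sampling a uniform integer each cost one step. The input length is available in a register. Records are stored in an array in arbitrary order, and the program writes its own output. Programs halt with probability one on their domain.

Our lower bounds use only two properties of this model. First, one step probes at most one record. Second, when all other memory starts at zero, an execution is determined by the input length, the coins, and the probed records. The bounds therefore apply to nonuniform programs as well.

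As in [GR26], the programs we compile have output distributions that do not depend on the environment. We omit the environment from now on, and write $\mathtt{out}(P(x))$ and $T_P(x)$ for the output and runtime.

### 2.2 Datasets and Adjacency

A dataset is a finite sequence of (user identifier, value) pairs, with identifiers from an infinite set. Let $\mathcal X$ be the set of all datasets, and let $c_u(x)$ count the records of user $u$ in $x$. Two datasets are *adjacent* if deleting every record of one user from one of them gives the other.

**Definition 2.1** (Caps and Growth)**.** A *cap* is a nondecreasing function $B:\mathbb N\to\mathbb N$ that is not identically zero. Its domain and its *growth function* are
$$\mathcal X_B:=\{x: c_u(x)\le B(|x|)\text{ for all }u\},\qquad g(n):=\sup\{N: N-n\le B(N)\}.$$
We write $g^k$ for the $k$-fold iterate, with $g(\infty)=\infty$. We write $n_0$ for the least positive integer with $B(n_0)\ge1$.

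The function $g$ is nondecreasing and satisfies $g(n)\ge n+B(n)$. Adjacent $x,x'\in\mathcal X_B$ satisfy $|x'|\le g(|x|)$.

The γ-balanced domain $\mathcal X_\gamma$ is the case $B(n)=\lfloor\gamma n\rfloor$, where $g(n)=\lfloor\kappa n\rfloor$. We take $\gamma\in(0,1)$ to be a fixed rational. With $z=1/(\kappa-1)\le1/\gamma$, we have $g(n)-z\ge\kappa(n-z)$. Hence
$$\kappa^kn/2\le g^k(n)\le\kappa^kn\qquad\text{for }n\ge2/\gamma. \tag{1}$$

**Definition 2.2** (Tasks)**.** A *task* of length $n\geq 1$ is a finite family $\mathcal F\subseteq\mathcal X_B$ of datasets of length $n$, together with a set $\mathrm{Ans}(x)$ of correct outputs for each $x\in\mathcal F$.

- A program *solves it in time $t$* if $\Pr[\mathtt{out}(P(x))\in\mathrm{Ans}(x),\ T_P(x)\le t]\ge1/2$ for all $x\in\mathcal F$.
- It is *$K$-unpredictable* if, for every distribution $Q$ on outputs, some $x\in\mathcal F$ has $Q(\mathrm{Ans}(x))\le1/K$.
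- It has *width $r\geq 1$* if its datasets share their first $n-r$ records, and no user in this common prefix appears in the last $r$ records.

Every task has width $n$. A task with $K$ pairwise disjoint answer sets is $K$-unpredictable.

### 2.3 Timing Privacy

Set $\bar\delta:=\delta/(e^\varepsilon-1)$. The inequality $p\le e^\varepsilon p'+\delta$ is equivalent to $p+\bar\delta\le e^\varepsilon(p'+\bar\delta)$. Iterating it gives group privacy in the following form.

**Lemma 2.3.** Let $P$ be $(\varepsilon,\delta)$-JOT-DP on $\mathcal X_B$, and let $x,x'$ be joined by at most $k$ adjacency steps within $\mathcal X_B$. Then for every $S$,
$$\Pr[Z_P(x)\in S]+\bar\delta\le e^{\varepsilon k}\big(\Pr[Z_P(x')\in S]+\bar\delta\big).$$

**Discrete Laplace Mechanism.** Let $e^{\varepsilon_0}$ be rational. The *censored discrete Laplace mechanism on $[0,m]$* clamps an integer statistic to $[0,m]$, adds integer noise with mass proportional to $e^{-\varepsilon_0|z|}$, and clamps again. For a statistic of sensitivity one it is $\varepsilon_0$-DP [GRS12]. It can be sampled in $O(m)$ steps in the worst case [GR26, Lemma A.5]. For $z\geq0$, the noise is at least $z$ with probability at most $e^{-\varepsilon_0z}$, and the lower tail is symmetric.

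## 3 A Lower Bound for Every Task

We first describe how to bury a dataset. Fix a task of length $n$ and width $r$, with common prefix $w$. Fix integers
$$n=N_0\le N_1\le\dots\le N_k=N,\qquad N_i-N_{i-1}\le B(N_i).$$
The supremum of the possible values of $N$ is $g^k(n)$.

Introduce $k$ users who appear nowhere in the task, and give the $i$th of them $N_i-N_{i-1}$ identical records. Call the largest of them the *filler*, and let $c$ be its number of records. Set
$$b:=\lfloor c/r\rfloor+1\ \ge\ \frac{N-n}{kr}. \tag{2}$$

For a list $v$ of $r$ records and offsets $o\in[b]^r$, define the dataset $\mathtt{Bury}_o(v)$ of length $N$ as follows. It begins with $w$, followed by $r$ blocks of $b$ positions. Block $i$ holds $v_i$ at offset $o_i$, which we call its *slot*, and holds filler records elsewhere. The remaining records of the new users come last, in a fixed order. A program *finds* a slot when it probes that position.

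**Lemma 3.1.** If $x=(w,v)\in\mathcal F$, then for every $o$, the datasets $x$ and $\mathtt{Bury}_o(v)$ are joined by at most $k$ steps within $\mathcal X_B$.

*Proof.* The records of $x$ appear in $\mathtt{Bury}_o(v)$ in their original order. Insert the new users one at a time. After step $i$ the length is $N_i$, and the newest user has at most $B(N_i)$ records. The earlier users still obey the cap because $B$ is nondecreasing. □

**Lemma 3.2.** Fix $v$ and choose $o$ uniformly. For every integer $s\ge1$, a program run on $\mathtt{Bury}_o(v)$ finds at least $\lfloor2t/b\rfloor+s$ slots in its first $t$ steps with probability at most $(2t/b)^s/s!$.

*Proof.* Fix the coins. Call a probe into a block *early* if the block's slot has not been found and fewer than $b/2$ of its positions have been probed. At most $\lfloor2t/b\rfloor$ slots can be found by probes that are not early.

Given the execution so far, an unfound slot is uniform among the unprobed positions of its block. An early probe therefore finds it with conditional probability at most $2/b$. For any $s$ specified steps, the probability that all are successful early probes is at most $(2/b)^s$. There are at most $t^s/s!$ choices of steps. □

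We can now prove the general lower bound.

**Theorem 3.3** (General Lower Bound)**.** Let $P$ be $(\varepsilon,\delta)$-JOT-DP on $\mathcal X_B$. Suppose $P$ solves a $K$-unpredictable task of length $n$ and width $r$ in time $t$. Set
$$M:=\big(1/K+\bar\delta\big)^{-1},\qquad\Lambda:=2re^{2\varepsilon}.$$
Then for all integers $k,s\ge1$ with $4e^{\varepsilon k}\Lambda^{s-1}\le M$,
$$t\ \ge\ \frac{g^k(n)-n}{2kr\,M^{1/s}}.$$

*Proof.* Fix $N_0,\dots,N_k$ as above. By (2), it suffices to show $2t/b\ge M^{-1/s}$. Since $M\ge1$, we may assume $2t/b<1$.

Take $r$ further fresh users with one record each, which we call *dummies*, and let $v^\varnothing$ list their records. Let $Q$ be the output distribution of $P$ on $\mathtt{Bury}_o(v^\varnothing)$ for uniform $o$. By unpredictability, there is $x=(w,v)\in\mathcal F$ whose answer set $E:=\mathrm{Ans}(x)$ satisfies
$$Q(E)+\bar\delta\le1/M.$$
Let $f$ be the probability, over $o$ and the coins, that $P$ halts on $\mathtt{Bury}_o(v)$ within $t$ steps with an output in $E$. Lemmas 2.3 and 3.1 give
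$$f+\bar\delta\ge e^{-\varepsilon k}/2. \tag{3}$$

We next bound $f$ from above. For $S\subseteq[r]$, let $v^S$ agree with $v$ on $S$ and with $v^\varnothing$ elsewhere. To transform $\mathtt{Bury}_o(v^\varnothing)$ into $\mathtt{Bury}_o(v^S)$, first insert the owners of the records $(v_i)_{i\in S}$. Give them only these records, and place each record next to the dummy it replaces. Then delete those $|S|$ dummies.

The inserted users were absent, by the definition of width, so this takes at most $2|S|$ steps. Every intermediate dataset has length at least $N$, and each of its users has at most $B(N)$ records. The path therefore lies in $\mathcal X_B$. Applying Lemma 2.3 and averaging over $o$,
$$\Pr\big[\mathtt{out}(P(\mathtt{Bury}_o(v^S)))\in E\big]\le e^{2\varepsilon|S|}/M-\bar\delta. \tag{4}$$

Fix $o$ and the coins. If a halting execution on $\mathtt{Bury}_o(v)$ finds exactly the slots in $S$, then the execution on $\mathtt{Bury}_o(v^S)$ is identical. So the executions that find exactly $S$ contribute at most the right side of (4) to $f$. By Lemma 3.2, the executions that find $s$ or more slots contribute at most $(2t/b)^s$. Keeping the term $-\bar\delta$ only for $S=\varnothing$, we obtain
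$$f+\bar\delta\le\frac1M\sum_{j=0}^{s-1}\binom rje^{2\varepsilon j}+\Big(\frac{2t}b\Big)^s\le\frac{\Lambda^{s-1}}M+\Big(\frac{2t}b\Big)^s,$$
where the last step uses $s\le2^{s-1}$.

By assumption, $\Lambda^{s-1}/M\le e^{-\varepsilon k}/4$. Comparing with (3) gives $(2t/b)^s\ge e^{-\varepsilon k}/4\ge1/M$. □

### 3.1 The Exponent on γ-Balanced Datasets

For fixed $\varepsilon$ we have $M=\Theta(\min\{K,1/\delta\})$. Choosing $s$ to balance the two losses in Theorem 3.3 gives the exponent $a$.

**Corollary 3.4.** For every $\gamma$ and $\varepsilon$ there is a constant $C$ such that the following holds. In the setting of Theorem 3.3 on $\mathcal X_\gamma$, if $n\ge2/\gamma$ and $M\ge(2r)^C$, then
$$t\ \ge\ n\cdot M^{a}\cdot\exp\Big(-C\sqrt{\ln M\cdot\ln(2r)}\Big).$$

*Proof.* Set
$$\Delta:=\sqrt{\ln M\ln\Lambda},\qquad s:=\Big\lceil\frac\Delta{\ln\Lambda}\Big\rceil,\qquad k:=\Big\lfloor\frac{\ln M-\Delta-\ln4}\varepsilon\Big\rfloor.$$
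Then $\Lambda^{s-1}\le e^\Delta$ and $M^{1/s}\le e^\Delta$. In particular, $4e^{\varepsilon k}\Lambda^{s-1}\le M$.

For large $C$ we have $\ln\Lambda\le\Delta\le\frac12\ln M$ and $\kappa^k\ge4$. By (1),
$$g^k(n)-n\ge\frac{\kappa^kn}4\ge\frac n{4\kappa}\Big(\frac{Me^{-\Delta}}4\Big)^a.$$
Also $r\le e^\Delta$ and $k\le(\ln M)/\varepsilon\le e^{O(\Delta)}$. Theorem 3.3 now gives $t\ge nM^ae^{-O(\Delta)}$. Finally, $\ln\Lambda=O(\ln(2r))$. □

Taking $r=n$ gives the precise sense in which efficient programs release only logarithmically many bits.

**Corollary 3.5.** Fix $\gamma$ and $\varepsilon$, and let $\delta=n^{-\omega(1)}$. If a $K$-unpredictable task of length $n$ is solved in time $n^{O(1)}$ by a program that is $(\varepsilon,\delta)$-JOT-DP on $\mathcal X_\gamma$, then $\log K=O(\log n)$.

*Proof.* If $M\ge(2n)^{C'}$ for a large enough constant $C'$, then Corollary 3.4 gives $t\ge M^{a/2}$. Hence $M\le n^{O(1)}$. Since $\bar\delta$ is negligible, $K\le 2M$ for large $n$. □

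## 4 An Optimal Compiler

The compiler begins with a private estimate $m$ of the input length. The estimate is too small with a small constant probability $\beta$. Driving this probability down to $\delta$ would cause the large exponent of [GR26]. We keep it constant and make the computation private even when the estimate is too small.

When the input is longer than $m$, the compiler runs the original program with a probability that decreases with the length. Before running it, the compiler deletes every user with more than $B(m)$ records. A deleted user cannot affect the program's input, so that user's whole budget can pay for the change in the probability. A retained user barely changes the length, so that user's budget can pay for the program's output. When the estimate is large enough, no user is deleted.

For later use, we let the original program take a public integer *hint* $m$, and require it to be private for each fixed hint. In this section we assume that $g$ is finite and that $B$ and $g$ can be evaluated in $O(1)$ steps, as they can for $\mathcal X_\gamma$.

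**Theorem 4.1.** Let $P$ be $(\varepsilon,\delta)$-DP on $\mathcal X$ for every hint, with $\varepsilon>0$. Let $T$ be a known nondecreasing function such that $P$ takes at most $T(U)$ steps when its input length and hint are at most $U$. Fix $\varepsilon'>\varepsilon$, $\beta\in(0,1)$, and one of the following options.

- **(a)** $\delta'\in(\delta,1]$, and $W(m):=\lceil1/(\delta'-\delta)\rceil$.
- **(b)** $\delta'=\delta$, and the outputs under hint $m$ lie in a public set of size $W(m)$ that can be sampled uniformly in $T(m)$ steps.

Then there is a program $\widehat P$ that is $(\varepsilon',\delta')$-JOT-DP on $\mathcal X_B$. On every $x\in\mathcal X_B$ of length $n\geq 1$, with probability at least $1-\beta$, it chooses a hint $m\ge n$ and returns the result of running $P$ on $x$ with that hint and fresh coins. On this event its runtime is $O(T(U)+U^2)$, where
$$U\le g^{O(1+\log W(m))}(n).$$
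On $\mathcal X_\gamma$, on the same event, $m=O(n)$ and the runtime is $O(T(U)+U\log U)$, where
$$U=O\big(n\cdot W(m)^{a}\big).$$
The constants depend only on $\varepsilon,\varepsilon',\beta$ and the cap.

In particular, if $P$ ignores its hint, the outputs of $P$ and $\widehat P$ are within total variation distance $\beta$.

Define levels by $n_{j+1}:=g(n_j)$, starting from $n_0$, and let $\ell(x):=\min\{j:|x|\le n_j\}$. Since $g$ is nondecreasing, $|x|\le|x'|\le g(|x|)$ implies $|\ell(x)-\ell(x')|\le1$. The following estimator is proved in the appendix.

**Lemma 4.2.** Fix a rational $\eta\in(0,1)$ and an integer $L\ge1$, and let $\lambda:=1/(1+\eta)$. There is a program that outputs $J\in\mathbb N$ and has the following properties.

1. Its runtime is a deterministic function of $J$ of order $(J+1)^2$.
2. If $|\ell(x)-\ell(x')|\le1$, the probabilities of any value of $J$ on $x$ and $x'$ are within a factor $e^{2\eta}$.
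3. $\Pr[\ell(x)\le J<\ell(x)+2L]\ge1-3\lambda^L$.

*Proof of Theorem 4.1.* Choose a rational $\eta\in(0,1)$ with $3\eta\le\varepsilon'-\varepsilon$. Let $\lambda=1/(1+\eta)$, and choose $L$ with $4\lambda^L\le\beta$. Let $q$ be the least integer with $\lambda^{-q}\ge e^\varepsilon$, so that
$$e^\varepsilon\le\lambda^{-q}\le e^{\varepsilon+\eta}.$$
Given $m\ge n_0$, define increasing thresholds by $U_0:=m$ and
$$U_i:=\begin{cases}U_{i-1}+B(m)&\text{if }1\le i<q,\\ \max\{U_{i-1}+B(m),\ g(U_{i-q})\}&\text{if }i\ge q.\end{cases}$$
Let $i(x):=\min\{i:|x|\le U_i\}$. Let $R$ be the least integer with $\lambda^{R-q-L}\le\eta/(2W(m))$. Set $U:=U_R$ and
$$\pi_i:=\begin{cases}1/(1+\lambda^{L-i})&\text{if }i\le R,\\0&\text{if }i>R.\end{cases}$$
Let $F_m(x)$ be $x$ with all users having more than $B(m)$ records deleted. Let $Q_m$ be a point mass on a default output in option (a), and the uniform distribution on the output set in option (b).

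**Program 1** The compiled program $\widehat P$

```
sample J by Lemma 4.2 and set m = n_J
compute R and U_0, ..., U_R
run = false
if input_len ≤ U_R then
    set run = true with probability π_{i(x)}
if run then y = P(F_m(x)) with hint m
else sample y from Q_m
pad to a worst-case number of steps determined by J
return y
```

The records are read only if $|x|\le U$. In that case, $F_m(x)$ can be computed by sorting in $O(U\log U)$ steps. We can therefore pad the execution to a deterministic function of $J$ of order $T(U)+U\log U+(J+1)^2+R$. Thus it suffices to prove that the pair $(J,y)$ is private.

We now prove privacy. Fix adjacent $x,x'\in\mathcal X_B$ and a value of $J$. Write $i=i(x)$ and $i'=i(x')$. Since $g(U_j)\le U_{j+q}$ for all $j$, we have $|i-i'|\le q$. The conditional law of $y$ on $x$ is
$$\nu=\pi_i\cdot P(F_m(x))+(1-\pi_i)\cdot Q_m,$$
and we define $\nu'$ likewise for $x'$. For indices at most $R$, a unit change in the index changes each of $\pi_i$ and $1-\pi_i$ by a factor of at most $1/\lambda\le e^\eta$. We claim that for every set $E$,
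$$\nu(E)\le e^{\varepsilon+\eta}\nu'(E)+\delta'. \tag{5}$$
There are four cases.

- *Both indices are at most $R$, and the differing user has at most $B(m)$ records.* Since $U_j+B(m)\le U_{j+1}$, we have $|i-i'|\le1$. The weights are therefore within a factor $e^\eta$. The filtered datasets are adjacent, so the privacy of $P$ gives (5).
- *Both indices are at most $R$, and the differing user has more than $B(m)$ records.* Then $F_m(x)=F_m(x')$. The weights are within a factor $\lambda^{-q}\le e^{\varepsilon+\eta}$, which gives (5).
- *Exactly one index exceeds $R$.* One law is $Q_m$. The other index exceeds $R-q$, so the other law gives $P$ a weight $\omega\le\lambda^{R-q-L}\le\eta/(2W(m))$. In option (a), the two laws are within total variation distance $\omega\le\delta'-\delta$. In option (b), the pointwise ratio of the mixture to $Q_m$ lies in $[1-\omega,\ 1+\omega W(m)]\subseteq[e^{-\eta},e^\eta]$.
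- *Both indices exceed $R$.* Then $\nu=\nu'$.

Let $\mu,\mu'$ be the laws of $J$ on $x,x'$, and index the conditional laws by the value of $J$. For any sets $(E_j)$, inequality (5) and Lemma 4.2 give
$$\sum_j\mu(j)\nu_j(E_j)\le e^{\varepsilon+\eta}\sum_j\mu(j)\nu_j'(E_j)+\delta'\le e^{\varepsilon+3\eta}\sum_j\mu'(j)\nu'_j(E_j)+\delta'.$$
Hence $\widehat P$ is $(\varepsilon',\delta')$-JOT-DP.

Next we prove the output guarantee. A nonempty $x\in\mathcal X_B$ has $n\ge n_0$, so $n_{\ell(x)}\le g(n)$. With probability at least $1-3\lambda^L$ we therefore have $n\le m\le g^{2L}(n)$. In that case $i(x)=0$. Also $F_m(x)=x$, because $B(n)\le B(m)$. The program then runs $P$ except with probability $1-\pi_0\le\lambda^L$. The total failure probability is at most $4\lambda^L\le\beta$.

Finally, we bound the runtime. Both terms in the definition of $U_i$ are at most $g(U_{i-1})$. So $U\le g^R(m)$, where $R=O(1+\log W(m))$. Since $J,R\le U$, the general bound follows.

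On $\mathcal X_\gamma$ we have $m\le\kappa^{2L}n$ and $J=O(\log m)$. We claim that
$$U_i\le qm\kappa^{i/q}.$$
This holds for $i=0$. The term $g(U_{i-q})\le\kappa U_{i-q}$ preserves it. So does the term $U_{i-1}+B(m)$, because $q(\kappa^{1/q}-1)\ge\ln\kappa\ge\gamma$. Since $\lambda^{-q}\ge e^\varepsilon$, we have $R/q\le(\ln W(m))/\varepsilon+O(1)$. Thus $U=O(nW(m)^a)$. □

The privacy proof used only the relation between the two lengths. For the balanced cap, $\widehat P$ therefore protects every user who owns at most a γ fraction of the records, even if some other user makes the dataset unbalanced.

## 5 Tight Bounds on γ-Balanced Datasets

In this section we fix $\gamma$, $\varepsilon$, and a positive $\varepsilon_0<\varepsilon$ with $e^{\varepsilon_0}$ rational. We write $t^*$ for the least time in which a task can be solved by a program that is $(\varepsilon,\delta)$-JOT-DP on $\mathcal X_\gamma$.

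All upper bounds below are obtained in the same way. An $\varepsilon_0$-DP program is $\varepsilon_1$-DP for every $\varepsilon_1\in[\varepsilon_0,\varepsilon)$. We compile it from $\varepsilon_1$ to $\varepsilon$ with $\beta=1/4$, using whichever option of Theorem 4.1 is cheaper. The exponent $\ln\kappa/\varepsilon_1$ can be made arbitrarily close to $a$. A success probability of $3/4$ becomes at least $9/16$.

We begin with functions, where the parameters of the two general bounds coincide.

**Corollary 5.1** (Every Function)**.** For every $\xi>0$ there is a constant $C$ such that the following holds. Let the task be to compute a surjection $f:\mathcal F\to[K]$, where $\mathcal F\subseteq\mathcal X_\gamma$ has length $n\ge2/\gamma$ and width $r$. Suppose an $\varepsilon_0$-DP program with worst-case runtime $T$ computes $f$ with probability at least $3/4$. If $W:=\min\{K,1/\delta\}\ge(2r)^C$, then
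$$nW^{a-\xi}\le t^*\le O\big(T(V)+V\log V\big),\qquad V:=\lceil nW^{a+\xi}\rceil.$$

*Proof.* The task is $K$-unpredictable, so Corollary 3.4 gives the lower bound. For the upper bound, replace any output outside $[K]$ by $1$ and compile. Since $W\ge2^C$, the slack $\xi$ absorbs constant factors. □

**Detecting popular items.** Each user votes with the value of their first record, which lies in $\{0,\dots,d\}$. The value $0$ means abstention. Let $\tau:=\lceil(2/\varepsilon_0)\ln(4d)\rceil$. A subset of $[d]$ is correct if it contains every item with at least $\tau$ votes and no item with zero votes.

To solve this, apply the censored discrete Laplace mechanism on $[0,\tau]$ to each count, and report the items whose noisy count exceeds $\tau/2$. One user changes at most one count, by one, so this program is $\varepsilon_0$-DP. It errs with probability at most $de^{-\varepsilon_0\tau/2}\le1/4$ and takes $O(n\log n+d\tau)$ steps.

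**Corollary 5.2.** Fix $\xi>0$. Let $d$ be sufficiently large, $n\ge d\tau$, $\delta\le1/d$, and $W:=\min\{2^d,1/\delta\}$. For detecting popular items,
$$nW^{a-\xi}\le t^*\le(n\log n)\,W^{a+\xi}.$$
The lower bound holds even if correctness is required only when every user has one record.

*Proof.* The upper bound follows by compiling the program above, which has $2^d$ possible outputs.

For the lower bound, let $d'=\lfloor\log_2W\rfloor\le d$. Take $n$ users with one record each. The first $n-d'\tau$ abstain, and the others form $d'$ groups of size $\tau$. The members of group $i$ either all vote for item $i$ or all abstain. These $2^{d'}$ datasets have disjoint answer sets. Since $d\le W$, their width is $r=d'\tau=O(\log^2W)$. Corollary 3.4 applies with $M=\Theta(W)$. □

### 5.1 Counting Users

Corollary 3.4 does not apply to counting, because $K$ different counts require width at least about $K$. We instead bury datasets whose counts stay hidden even after many slots have been found.

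**Theorem 5.3.** For every $\xi>0$ there is a constant $C$ such that the following holds. Let $\alpha\ge1$ be an integer, and suppose $W:=\min\{n/\alpha,1/\delta\}\ge C$. Counting the users of a γ-balanced dataset of length $n$ to within $\pm\alpha$ requires
$$t^*\ge n^{1-\xi}\,W^a,$$
even if correctness is required only when every user has at most $C$ records. Conversely, if $\alpha$ exceeds a constant depending only on $\varepsilon$, then $t^*\le n^{1+\xi}\,W^a$.

*Proof.* Note that $W\ge C$ forces $n$ to be large.

For the upper bound, count the users by sorting. Given the hint $m$, apply the censored discrete Laplace mechanism on $[0,m]$ and round to the nearest multiple of $\alpha$. There are at most $m/\alpha+2$ possible outputs. When $m\ge n$ and $\alpha\ge(2/\varepsilon_0)\ln8$, the error is at most $\alpha$ with probability at least $3/4$. Compile this program and use $W\le n$.

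For the lower bound, assume $\xi<1$. Put $\zeta=\xi/2$ and $h=\lceil3/\zeta\rceil$. Lemma A.1 provides two distributions on lists of $D=D(h)$ records, which we call *gadgets*. A gadget of type 1 has exactly one more user than a gadget of type 0. Each user has at most $h+1$ records, and the two types have the same distribution on any $h$ positions.

Let $G=\lfloor n/D\rfloor$ and $K=\lfloor G/(2\alpha+1)\rfloor+1$, so that $n/(6D\alpha)\le K\le n$. For $\sigma\in\{0,\dots,K-1\}$, form a list $L_\sigma$ from $G$ independent gadgets with disjoint pools of identifiers. The first $\sigma(2\alpha+1)$ gadgets have type 1 and the others have type 0. Append $n-GD$ fixed users with one record each. Let $X_\sigma$ be $L_\sigma$ in uniformly random order. This dataset is balanced, and different values of $\sigma$ have disjoint sets of correct answers.

Let $k$ be the largest integer with
$$e^{\varepsilon k}(3/K+\bar\delta)<1/2. \tag{6}$$
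Then $e^{\varepsilon k}=\Omega(W)$ and $k=O(\log n)$. For large $C$ we also have $\kappa^k\ge4$. Bury $X_\sigma$ with $r=n$, $N=g^k(n)$, and uniform offsets. By (1) and (2),
$$b\ge\kappa^k/(4k)=\Omega(W^a/\log n).$$

Set $H=\lceil n^{1-\zeta}\rceil$, and suppose for contradiction that $P$ solves the task in time $t\le bH/(8e)$. Apply Lemma 3.2 with $s=\lceil H/2\rceil$. The probability that $P$ finds more than $H$ slots in $t$ steps is at most
$$\Big(\frac{2et}{bs}\Big)^s\le2^{-H/2}\le\frac1n.$$

Reveal the random ordering only as slots are found. Each new slot then contains a uniformly random unused entry of $L_\sigma$. Until more than $H$ slots are found, the execution is therefore a randomized function of $H$ entries of $L_\sigma$ at uniformly random distinct indices. This function does not depend on $\sigma$.

The probability that some gadget contains $h+1$ of these indices is at most
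$$G\binom D{h+1}\Big(\frac Hn\Big)^{h+1}=O\big(n^{1-\zeta(h+1)}\big)\le\frac1n.$$
For every other sequence of indices, the law of the sampled entries does not depend on $\sigma$. An output that is independent of a uniform $\sigma$ is correct with probability at most $1/K$. Hence, for uniform $\sigma$, the buried execution gives an answer that is correct for $X_\sigma$ within $t$ steps with probability at most $1/K+2/n\le3/K$.

Now apply Lemmas 2.3 and 3.1 to each realization and average. This gives $1/2\le e^{\varepsilon k}(3/K+\bar\delta)$, contradicting (6). Therefore $t^*>bH/(8e)=\Omega(n^{1-\zeta}W^a/\log n)$, which exceeds $n^{1-\xi}W^a$ for large $n$. □

## 6 General Contribution Caps

We now determine which caps permit polynomial time. Call a program *efficient* if it takes a public parameter $d$, outputs a $d$-bit string, and has worst-case runtime $\mathrm{poly}(n+d)$.

We say that $B$ *admits efficient compilation* if the following holds for all $\varepsilon'>\varepsilon>0$ and $\beta\in(0,1)$. Every efficient $\varepsilon$-DP program has a pure $\varepsilon'$-JOT-DP counterpart on $\mathcal X_B$. On every nonempty input in $\mathcal X_B$, the counterpart's output is $\beta$-close to the original in total variation, and it takes $\mathrm{poly}(n+d)$ steps with probability at least $1-\beta$.

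**Theorem 6.1.** Let $B$ be a cap such that $B(n)$ and $g(n)$ can be computed in time polynomial in $g(n)$ whenever $g(n)$ is finite. Then $B$ admits efficient compilation if and only if $g^j(j)\le\mathrm{poly}(j)$.

*Proof.* Suppose $g^j(j)\le\mathrm{poly}(j)$. Apply Theorem 4.1(b) with $W=2^d$. Then $U\le g^j(j)$ for some $j=O(n+d)$, so $U$ is polynomial. The compiler evaluates $B$ and $g$ only at arguments determined by $J$, and on the good event these are polynomially bounded. Slower evaluation therefore preserves both privacy and polynomial time.

Conversely, suppose $B$ admits efficient compilation. Compile the program for detecting popular items with $\beta=1/8$. The result is pure $\varepsilon'$-JOT-DP and solves the task in time $t=\mathrm{poly}(n+d)$.

Given a large $j$, take $d=Cj$ for a large integer constant $C$, and let $n=r=d\tau$. Use the family from Corollary 5.2 with $d'=d$. It lies in $\mathcal X_B$ once $n\ge n_0$, and it has $M=2^d$. Apply Theorem 3.3 with privacy parameter $\varepsilon'$ and
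$$k=j,\qquad s=\Big\lfloor\frac{\ln M}{2\ln\Lambda}\Big\rfloor.$$
Its hypothesis holds because $4e^{\varepsilon'j}\Lambda^{s-1}\le4e^{\varepsilon'j}2^{d/2}\le2^d$. Also $M^{1/s}\le\Lambda^4$. Hence
$$g^j(j)\le g^j(n)\le n+2jn\Lambda^4t=\mathrm{poly}(j).\qquad\square$$

The criterion is easy to evaluate. Suppose $B(n)\le n^\theta$ with $0\le\theta<1$. Then
$$g(n)^{1-\theta}-n^{1-\theta}\le\frac{g(n)-n}{g(n)^\theta}\le1,$$
so $g^j(j)\le(2j)^{1/(1-\theta)}$.

Suppose instead that $B(n)=n^{1-o(1)}$. For each $\theta\in(0,1)$ and all large $n$, we have $g(n)\ge n+n^\theta$, and hence $g(n)^{1-\theta}-n^{1-\theta}\ge(1-\theta)/2$. Thus $g^j(j)=\Omega(j^{1/(1-\theta)})$ for every such $\theta$, which is superpolynomial. Even the promise that each user owns at most a $1/\log n$ fraction of the records is too weak for efficient compilation.

## 7 Discussion

Our results give a rule for estimating the cost of user-level timing privacy on balanced data. A program that releases $d$ bits must take about as long as it would take to read the dataset after
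$$\frac{\min\{d\ln2,\ \ln(1/\delta)\}}{\varepsilon}$$
further users have joined, each as large as the domain allows. Padding to about this length is also sufficient. The cost is paid on ordinary inputs, even if no large user ever appears.

The relevant quantity for a system designer is therefore $a$, which is roughly $\gamma/\varepsilon$ for small γ. Consider a long output and $\delta=2^{-40}$. The leading factor $(1/\delta)^a$ is about $1.3$ when $\gamma=0.01$ and $\varepsilon=1$. It is about $2^{55}$ when $\gamma=\varepsilon=1/2$. These figures omit the lower-order term of Corollary 3.4 and the constants of Theorem 4.1, which we have not optimized.

The lower bounds rely on records being stored in arbitrary order, and they do not apply once records have been grouped by user. They do apply to any pipeline whose grouping phase counts toward the observed runtime. This helps explain the value of the unobservable preprocessing studied in [GR26].

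Two questions remain. We do not know whether the square-root loss in Corollary 3.4 is necessary. Also, our bounds match for functions and for the two motivating examples. For a general task with many correct answers, unpredictability may be smaller than the output size of every private solution, and we do not determine the exact exponent in that case.

## References

[BDDNT23] Yoav Ben Dov, Liron David, Moni Naor, and Elad Tzalik. Resistance to timing attacks for sampling and privacy preserving schemes. In *FORC*, 2023.

[BFGM24] Jeremiah Blocki, Hendrik Fichtenberger, Elena Grigorescu, and Tamalika Mukherjee. Differential privacy and sublinear time are incompatible sometimes. arXiv:2407.07262, 2024.

[BNS13] Amos Beimel, Kobbi Nissim, and Uri Stemmer. Characterizing the sample complexity of private learners. In *ITCS*, 2013.

[BV19] Victor Balcer and Salil Vadhan. Differential privacy on finite computers. *Journal of Privacy and Confidentiality*, 9(2), 2019.

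[DMNS06] Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[ELM26] Alessandro Epasto, Xin Lyu, and Pasin Manurangsi. Keeping a secret requires a good memory: Space lower-bounds for private algorithms. arXiv:2602.12209, 2026.

[GR26] Elena Ghazi and Zachary Ratliff. On user-level differential privacy and timing attacks. In *Theory and Practice of Differential Privacy (TPDP)*, 2026.

[GRS12] Arpita Ghosh, Tim Roughgarden, and Mukund Sundararajan. Universally utility-maximizing privacy mechanisms. *SIAM Journal on Computing*, 41(6), 2012.

[HPN11] Andreas Haeberlen, Benjamin C. Pierce, and Arjun Narayan. Differential privacy under fire. In *USENIX Security*, 2011.

[HT10] Moritz Hardt and Kunal Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[RBM25] Zachary Ratliff, Nicolas Berrios, and James Mickens. Timing attacks on differential privacy are practical. In *CCS*, 2025.

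[RRSS09] Sofya Raskhodnikova, Dana Ron, Amir Shpilka, and Adam Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39(3), 2009.

[RV24] Zachary Ratliff and Salil Vadhan. A framework for differential privacy against timing attacks. In *CCS*, 2024.

[RV25] Zachary Ratliff and Salil Vadhan. Securing unbounded differential privacy against timing attacks. In *TCC*, 2025.

[Ull13] Jonathan Ullman. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. In *STOC*, 2013.

## A Appendix

*Proof of Lemma 4.2.* Write $\ell=\ell(x)$. For $j=0,1,2,\dots$, flip a coin with success probability
$$p_j(\ell):=(1-\lambda)\lambda^{e_j(\ell)},\qquad e_j(\ell):=\min\big\{L+j,\ \max\{0,L+\ell-j\}\big\}.$$
Output the index $J$ of the first success.

The exponent $e_j(\ell)$ depends only on $\min\{\ell,2j\}$. This value can be found by comparing the input length with $n_0,\dots,n_{2j}$. Stage $j$ can therefore be padded to a fixed number $O(j+1)$ of steps, which proves the first property.

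For $j\le L+\ell$, we have $p_j(\ell)\le(1-\lambda)(\lambda^{L+j}+\lambda^{L+\ell-j})$. Summing gives
$$\sum_{j<\ell}p_j(\ell)\le2\lambda^L,\qquad\sum_{j\le L+\ell}p_j(\ell)\le2. \tag{7}$$
Thus $\Pr[J<\ell]\le2\lambda^L$. Every stage $j\ge L+\ell$ succeeds with probability $1-\lambda$, so $\Pr[J\ge\ell+2L]\le\lambda^L$. This proves the third property.

For the second property, note that $\lambda p_j(\ell)\le p_j(\ell+1)\le p_j(\ell)$, and that $p_j(\ell+1)=p_j(\ell)$ for $j>L+\ell$. Since $1-p_j(\ell)\ge\lambda$ and $(1-\lambda)/\lambda=\eta$,
$$1\le\frac{1-p_j(\ell+1)}{1-p_j(\ell)}\le1+\eta\,p_j(\ell).$$
By (7), the product of these ratios over any set of stages lies in $[1,e^{2\eta}]$. Now $\Pr[J=j]=p_j\prod_{i<j}(1-p_i)$. Replacing $\ell$ by $\ell+1$ therefore multiplies this probability by a factor in $[\lambda,e^{2\eta}]\subseteq[e^{-2\eta},e^{2\eta}]$. □

The next lemma is an instance of the moment-matching method of [RRSS09]. We include a proof for completeness.

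**Lemma A.1.** For every $h\ge1$, there are $D\in\mathbb N$ and two distributions on lists of $D$ records, with identifiers from a pool of size $2^h$, such that the following hold. Lists of type 0 have $2^h-1$ users, and lists of type 1 have $2^h$ users. Every user has at most $h+1$ records. The two distributions agree on every set of at most $h$ positions.

*Proof.* Type 0 has $\binom{h+1}j$ users with $j$ records for each even $j\in\{1,\dots,h+1\}$. Type 1 is defined in the same way with odd $j$. This gives the stated numbers of users. In both types, assign distinct identifiers uniformly from the pool, give all records the same value, and order the records uniformly.

Every polynomial $f$ of degree at most $h$ satisfies
$$\sum_{j=0}^{h+1}(-1)^j\binom{h+1}jf(j)=0.$$
If also $f(0)=0$, it follows that $\sum_uf(c_u)$ is the same for both types, where $c_u$ is the number of records of user $u$. Taking $f(z)=z$ shows that both types have the same length $D$.

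Fix $i\le h$ positions, and a partition of them into classes of sizes $m_1,\dots,m_l$. Write $(z)_m$ for the falling factorial. The probability that the identifiers at these positions induce exactly this partition is
$$\frac1{(D)_i}\sum_{u_1,\dots,u_l\text{ distinct}}\ \prod_{j=1}^l(c_{u_j})_{m_j}.$$
By inclusion–exclusion over coincidences among the $u_j$, this is a fixed polynomial in the sums $\sum_u\prod_{j\in I}(c_u)_{m_j}$ for nonempty $I\subseteq[l]$. Each such sum has the form $\sum_uf(c_u)$ with $\deg f\le h$ and $f(0)=0$. The partition therefore has the same law under both types. Given the partition, its classes receive uniformly random distinct identifiers from the pool under either type. □
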